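# A Short Proof That Ambiguity About Precisions Survives Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reshidi, Thereze, and Zhang show that an agent who is ambiguous about the precisions of Gaussian signals, and who updates prior by prior, ends up with an interval of degenerate beliefs. This note proves their theorem from one algebraic identity and the strong law of large numbers for four averages. The proof requires the precision-weighted signal to be integrable and affine in the conjectured precision, but does not use their supermodularity condition. It also corrects the cutoff in the endpoint formulas of their 2022 version, a correction that is immaterial for observed signals and observed Bayesian estimates. Convergence of the minimax estimate follows for every strictly convex loss that is minimized at zero and has finite expectation under some nondegenerate normal distribution.

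## 1 Introduction

Consider a forecaster who collects many reports and knows only that the precision of each lies between two bounds. If she trusts the optimistic reports and discounts the others, her forecast is high. If she does the reverse, it is low. Reshidi, Thereze, and Zhang (2022), henceforth RTZ, show that more reports do not close this gap. Their main theorem identifies the possible limits of her posterior as the point masses on an interval. Their second theorem identifies the limit of her minimax estimate.

RTZ maximize the posterior mean over conjectured precisions in each finite sample and then prove that the maximum converges. Because the posterior mean is a ratio, the precisions of different sources interact. Their proof handles this with an infinite-dimensional multiplier theorem, a uniform law of large numbers, and a consistency argument for M-estimators.

This note gives a proof in which the posterior mean is never optimized. Whether it exceeds a given number depends on the sign of a sum with one term per source. At the correct upper endpoint, a single conjecture makes every term as large as possible, and its terms are i.i.d. with mean zero. The ordinary strong law for that conjecture therefore bounds all conjectures at once. A second conjecture handles the lower endpoint, and weighted averages of the two reach every point in between.

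The first result, Theorem 1, covers every observable for which RTZ's statement is meaningful: it assumes their affinity condition and finiteness of the integrals in their formulas. Those formulas need one repair. They place the cutoff on the observable itself, whereas in general it belongs on a transformation of the observable. Section 3.2 gives a counterexample to the unrepaired formulas. The second result, Theorem 2, is their theorem on the asymptotic estimate, with the necessary finiteness of expected loss made explicit.

**Related Literature** The model, the two theorems, and the role of threshold conjectures are due to RTZ. All comparisons here are with their August 2022 manuscript. I have not examined the text of the journal version (Reshidi et al., 2025), and I know of no proof by other authors. Cheng (2023) and Che et al. (2026) discuss the result but study different updating rules.

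Replacing a ratio by "numerator minus $b$ times denominator" is a classical device. It appears in fractional programming (Dinkelbach, 1967) and in robust Bayesian analysis (DeRobertis and Hartigan, 1981; Lavine, 1991). The convexity argument that ends the proof of Theorem 2 is also standard; see Hjort and Pollard (1993).

The closest statistical work corresponds to directly observed signals. Aronow and Lee (2013) study the extreme values of a sample mean with bounded weights. These are expectiles in the sense of Newey and Powell (1987), by the dual representation in Bellini et al. (2014). Holzmann and Klar (2016) prove strong consistency of sample expectiles using a monotone estimating equation. For observed signals, these results can be combined to obtain the bounds in part 1 of Theorem 1. The proof below uses the same kind of equation, but it needs neither the duality theorem nor the sample expectile. It also treats general observables and produces, for each point of the interval, one infinite conjecture whose posteriors converge there.

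## 2 Setup

The state $\theta$ has prior $\mathcal N(\mu,1/\rho_\mu)$. Source $i$ has precision $\rho_i$, drawn i.i.d. from a distribution $G$ on $R=[\underline\rho,\overline\rho]$, where $0<\underline\rho<\overline\rho$. Its signal is $s_i=\theta+\varepsilon_i$, with independent noise $\varepsilon_i\sim\mathcal N(0,1/\rho_i)$. The agent sees $a_i=\mathbf a(s_i,\rho_i)$. For each $\rho$, the map $\mathbf a(\cdot,\rho)$ has an inverse $\mathbf s(\cdot,\rho)$. All maps are Borel.

Fix the realized state. Conditional on it, the observables are i.i.d. with a distribution $F$. This distribution has no atoms, because the signals have none and $\mathbf a(\cdot,\rho)$ is one-to-one. "Almost every" refers to the resulting law of $a=(a_1,a_2,\dots)$.

**Belief Updating** A *conjecture* is any sequence $\hat\rho\in R^\infty$. Given $\hat\rho$ and the first $N$ observables, Bayes' rule yields the normal posterior $P_N(\hat\rho)$ with mean and variance

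$$
M_N(\hat\rho)=\frac{\rho_\mu\mu+\sum_{i\le N}\hat\rho_i\,\mathbf s(a_i,\hat\rho_i)}{\rho_\mu+\sum_{i\le N}\hat\rho_i},
\qquad
\sigma_N^2(\hat\rho)=\frac1{\rho_\mu+\sum_{i\le N}\hat\rho_i}\le\frac1{N\underline\rho}.
\tag{1}
$$

The agent entertains all conjectures. Her limit set of posteriors is

$$
\mathbb P_\infty(a)=\{P:\ P_N(\hat\rho)\to P\text{ weakly for some }\hat\rho\in R^\infty\}.
$$

## 3 Asymptotic Beliefs

### 3.1 Intuition from Observable Signals

Suppose $a_i=s_i$, and ignore the prior. The posterior mean exceeds $b$ exactly when $\sum_i\hat\rho_i(s_i-b)>0$. This sum is largest when signals above $b$ receive precision $\overline\rho$ and the rest receive $\underline\rho$. Its average then tends to

$$
\overline\rho\,\mathbb E(s_1-b)^+-\underline\rho\,\mathbb E(b-s_1)^+ .
$$

The highest sustainable belief should therefore be the value of $b$ at which this expression vanishes. The general proof applies the strong law at exactly that value.

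### 3.2 The Limit Set of Posteriors

**Assumption 1.** *There are $F$-integrable functions $\alpha$ and $\beta$ such that $\rho\,\mathbf s(x,\rho)=\alpha(x)+\rho\beta(x)$ for all $x$ and all $\rho\in R$.*

RTZ assume that $\rho\,\mathbf s(x,\rho)$ is affine in $\rho$ and strictly supermodular. This is the representation above with $\beta$ strictly increasing. Integrability is implicit in their statement, as Section 6 verifies.

**Theorem 1.** *Under Assumption 1, each of the equations*

$$
\overline m=\frac{\underline\rho\int_{\{\beta\le\overline m\}}\mathbf s(x,\underline\rho)\,dF+\overline\rho\int_{\{\beta>\overline m\}}\mathbf s(x,\overline\rho)\,dF}{\underline\rho\,F\{\beta\le\overline m\}+\overline\rho\,F\{\beta>\overline m\}},
\tag{2}
$$

$$
\underline m=\frac{\overline\rho\int_{\{\beta\le\underline m\}}\mathbf s(x,\overline\rho)\,dF+\underline\rho\int_{\{\beta>\underline m\}}\mathbf s(x,\underline\rho)\,dF}{\overline\rho\,F\{\beta\le\underline m\}+\underline\rho\,F\{\beta>\underline m\}}
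\tag{3}
$$

*has a unique solution. These satisfy $\underline m\le\overline m$, with strict inequality if $\beta$ is strictly increasing. For almost every $a$:*

1. *Every conjecture $\hat\rho\in R^\infty$ satisfies*
$$
\underline m\le\liminf_{N\to\infty} M_N(\hat\rho)\le\limsup_{N\to\infty} M_N(\hat\rho)\le\overline m .
$$
2. *The limit set is $\mathbb P_\infty(a)=\{\delta_b:\underline m\le b\le\overline m\}$.*

**The Location of the Cutoff** RTZ split their integrals at $x=m$ rather than at $\beta(x)=m$. When $\beta(x)=x$, equations (2) and (3) are exactly theirs. More generally, part 2 determines the endpoints, so Theorem 1 implies their statement in every case in which it is true.

It is not true for all the observables they allow. Take $\mathbf a(s,\rho)=s+1$, so that $\alpha=0$ and $\beta(x)=x-1$. Their assumption holds. Their equation for the upper endpoint reads

$$
\int r(x)(x-1-m)\,dF(x)=0,
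$$

where $r(x)=\overline\rho$ for $x>m$ and $r(x)=\underline\rho$ otherwise. On the interval $(m,m+1)$, which has positive probability, replacing $\overline\rho$ by $\underline\rho$ strictly raises the integrand. Hence $\int\max_{\rho\in R}\rho\,(x-1-m)\,dF>0$. By Step 1 of the proof of Theorem 1, this means $m<\overline m$. Some conjecture has posterior means converging to $\overline m$, so their bound $m$ is violated.

## 4 Asymptotic Estimate

Let the loss $u:\mathbb R\to\mathbb R$ be strictly convex and minimized at $0$. After $N$ observations, the agent chooses $g$ to minimize

$$
\Gamma_N(g)=\sup_{\hat\rho}\int u(g-z)\,P_N(\hat\rho)(dz).
$$

Let $Z$ be a standard normal variable.

**Assumption 2.** *$\mathbb E\,u(\sigma_0Z)<\infty$ for some $\sigma_0>0$.*

This excludes only vacuous problems. Convexity gives $u(\sigma Z/2)\le\frac12u(y+\sigma Z)+\frac12u(-y)$. So if Assumption 2 fails, every estimate has infinite expected loss under every posterior.

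**Theorem 2.** *Let Assumptions 1 and 2 hold. For almost every $a$, the function $\Gamma_N$ has a minimizer for all large $N$, and every sequence of minimizers converges to $g^*$. If $\underline m<\overline m$, then $g^*$ is the unique solution of*

$$
u(g^*-\underline m)=u(g^*-\overline m).
$$

*If $\underline m=\overline m$, then $g^*$ is their common value.*

## 5 Applications

**Observable Signals** Here $\alpha=0$ and $\beta(x)=x$. Equation (2) sets the expression in Section 3.1 equal to zero. Thus $\overline m$ is the expectile of $F$ at level $\overline\rho/(\underline\rho+\overline\rho)$, and $\underline m$ is the expectile at the complementary level.

**Observable Estimates** If $\mathbf a(s,\rho)=(\rho s+\rho_\mu\mu)/(\rho+\rho_\mu)$, then $\alpha(x)=\rho_\mu(x-\mu)$ and $\beta(x)=x$. Equations (2) and (3) give RTZ's Proposition 3, whose adjustment term is

$$
\int\alpha\,dF=(\theta-\mu)\int\frac{\rho\rho_\mu}{\rho+\rho_\mu}\,dG(\rho).
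$$

**Observable Demands** RTZ also mention the demand $\mathbf a(s,\rho)=(\rho s+\rho_\mu\mu)/\gamma$ of an investor with absolute risk aversion $\gamma$. In this case $\beta=0$, so strict supermodularity fails, but Theorem 1 still applies. Since $\alpha(a_i)=\rho_is_i$, the endpoints are $\theta\int\rho\,dG/\overline\rho$ and $\theta\int\rho\,dG/\underline\rho$, ordered according to the sign of $\theta$.

## 6 Discussion

**Comparison of the Proofs** RTZ derive threshold conjectures from a Banach-space multiplier theorem and Topkis' lemma. Here they come from maximizing an affine function on an interval. Their first-order and quasiconcavity analysis becomes the observation that a decreasing bijection has one zero. Their approximation of finite-sample optima, their bracketing argument, and their M-estimation lemma are all replaced by one termwise inequality. Finally, averaging two conjectures reaches the whole interval on a single event of probability one, with no further appeal to the strong law.

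**Integrability** Suppose RTZ's assumption holds and the four integrals in their formulas are finite at some $\underline m\le\overline m$. Then $\mathbf s(\cdot,\underline\rho)$ is integrable on $(-\infty,\overline m]$ and on $(\underline m,\infty)$, hence on $\mathbb R$. The function $\mathbf s(\cdot,\overline\rho)$ is integrable outside $(\underline m,\overline m]$. It is also integrable on that interval, where

$$
\overline\rho\,\mathbf s(x,\overline\rho)-\underline\rho\,\mathbf s(x,\underline\rho)=(\overline\rho-\underline\rho)\beta(x)
$$

is bounded because $\beta$ is monotone. Since $\alpha$ and $\beta$ are linear combinations of these two functions, Assumption 1 adds no restriction to their theorem.

## Appendix: Proofs

### Proof of Theorem 1

Define

$$
\psi_b(\rho,x)=\rho\,(\mathbf s(x,\rho)-b)=\alpha(x)+\rho\,(\beta(x)-b),
\qquad
S_N(b,\hat\rho)=\rho_\mu(\mu-b)+\sum_{i\le N}\psi_b(\hat\rho_i,a_i).
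$$

By (1),

$$
M_N(\hat\rho)-b=\frac{S_N(b,\hat\rho)}{\rho_\mu+\sum_{i\le N}\hat\rho_i},
\tag{4}
$$

and the denominator is at least $N\underline\rho$.

**Step 1. The endpoints.** Let $r_b^+(x)$ equal $\overline\rho$ if $\beta(x)>b$ and $\underline\rho$ otherwise. Let $r_b^-(x)$ be the opposite endpoint of $R$. These choices respectively maximize and minimize $\psi_b(\cdot,x)$. After clearing denominators, (2) and (3) therefore read $\Phi^+(\overline m)=0$ and $\Phi^-(\underline m)=0$, where

$$
\Phi^+(b)=\int\max_{\rho\in R}\psi_b(\rho,x)\,dF,
\qquad
\Phi^-(b)=\int\min_{\rho\in R}\psi_b(\rho,x)\,dF .
$$

Raising $b$ by $d>0$ lowers $\psi_b(\rho,x)$ by $\rho d$, so it lowers $\Phi^\pm$ by an amount in $[\underline\rho d,\overline\rho d]$. Each of $\Phi^\pm$ is thus a continuous decreasing bijection of $\mathbb R$ and has exactly one zero. Moreover,

$$
\Phi^+(\underline m)=\Phi^+(\underline m)-\Phi^-(\underline m)=(\overline\rho-\underline\rho)\int|\beta-\underline m|\,dF\ge0,
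$$

so $\underline m\le\overline m$. If $\beta$ is strictly increasing, both inequalities are strict because $F$ has no atoms.

**Step 2. The bounds.** Consider the two conjectures $\rho_i^+=r^+_{\overline m}(a_i)$ and $\rho_i^-=r^-_{\underline m}(a_i)$. By Step 1, each of the i.i.d. sequences $\psi_{\overline m}(\rho_i^+,a_i)$ and $\psi_{\underline m}(\rho_i^-,a_i)$ has mean zero. The strong law gives, almost surely,

$$
\frac{S_N(\overline m,\rho^+)}N\to0,
\qquad
\frac{S_N(\underline m,\rho^-)}N\to0,
\qquad
\frac1N\sum_{i\le N}\rho_i^\pm\to w^\pm:=\mathbb E\rho_1^\pm>0 .
\tag{5}
$$

Fix any $a$ for which these four limits hold. The rest of the proof is deterministic.

For every conjecture $\hat\rho$, comparing term by term gives $S_N(\overline m,\hat\rho)\le S_N(\overline m,\rho^+)$ and $S_N(\underline m,\hat\rho)\ge S_N(\underline m,\rho^-)$. Hence, by (4),

$$
\underline m-\frac{|S_N(\underline m,\rho^-)|}{N\underline\rho}
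\;\le\; M_N(\hat\rho)\;\le\;
\overline m+\frac{|S_N(\overline m,\rho^+)|}{N\underline\rho}.
\tag{6}
$$

Both error terms tend to zero and do not depend on $\hat\rho$. This proves part 1.

**Step 3. The limit set.** Let $b\in[\underline m,\overline m]$. For any $m$ we have $S_N(b,\hat\rho)=S_N(m,\hat\rho)+(m-b)\big(\rho_\mu+\sum_{i\le N}\hat\rho_i\big)$, so (5) gives

$$
\frac{S_N(b,\rho^+)}N\to w^+(\overline m-b)\ge0,
\qquad
\frac{S_N(b,\rho^-)}N\to w^-(\underline m-b)\le0 .
$$

Choose $t\in[0,1]$ with $t\,w^+(\overline m-b)+(1-t)\,w^-(\underline m-b)=0$, and set $\hat\rho=t\rho^++(1-t)\rho^-\in R^\infty$. Because $S_N(b,\cdot)$ is affine, $S_N(b,\hat\rho)/N\to0$. By (4), $M_N(\hat\rho)\to b$. The variance vanishes by (1), so $P_N(\hat\rho)\to\delta_b$.

Conversely, suppose $P_N(\hat\rho)\to P$ for some conjecture $\hat\rho$. By part 1, a subsequence of the means converges to some $b\in[\underline m,\overline m]$. Along that subsequence $P_N(\hat\rho)\to\delta_b$, so $P=\delta_b$. This proves part 2. $\square$

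### Proof of Theorem 2

Normalize $u(0)=0$. Then $u$ is continuous, strictly decreasing on $(-\infty,0]$, and strictly increasing on $[0,\infty)$. Fix $a$ satisfying (5).

**Step 1. Convergence of the worst-case loss.** Let $U(y,\sigma)=\mathbb E\,u(y+\sigma Z)$, so that

$$
\Gamma_N(g)=\sup_{\hat\rho}U\big(g-M_N(\hat\rho),\sigma_N(\hat\rho)\big).
$$

For $0\le\sigma\le\sigma_0/2$ we have $0\le u(y+\sigma Z)\le\frac12u(2y)+\frac12u(\sigma_0Z)$. By dominated convergence, $U$ is finite and continuous on $\mathbb R\times[0,\sigma_0/2]$, hence uniformly continuous on its compact subsets.

By (1) and (6), the distance from $(M_N(\hat\rho),\sigma_N(\hat\rho))$ to the segment $[\underline m,\overline m]\times\{0\}$ tends to zero uniformly in $\hat\rho$. By Step 3 above, every point of that segment is the limit of these pairs for some conjecture. It follows that $\Gamma_N$ is finite on $\mathbb R$ for all large $N$, and that for every $g$,

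$$
\Gamma_N(g)\to\Gamma(g):=\max_{b\in[\underline m,\overline m]}u(g-b)=\max\{u(g-\underline m),\,u(g-\overline m)\}.
$$

**Step 2. Convergence of the minimizers.** Suppose $\underline m<\overline m$. The continuous function $g\mapsto u(g-\underline m)-u(g-\overline m)$ is strictly increasing, by strict convexity. It is negative at $\underline m$ and positive at $\overline m$, so it has a unique zero $g^*$, which lies between them. To the left of $g^*$, $\Gamma(g)=u(g-\overline m)$ is strictly decreasing. To the right, $\Gamma(g)=u(g-\underline m)$ is strictly increasing. Thus $g^*$ is the unique minimizer of $\Gamma$. The same conclusion is immediate when $\underline m=\overline m=g^*$.

Let $\epsilon>0$. By Step 1, $\Gamma_N(g^*\pm\epsilon)>\Gamma_N(g^*)$ for all large $N$. As a finite supremum of convex functions, $\Gamma_N$ is convex and continuous. It therefore attains its minimum, and all its minimizers lie in $(g^*-\epsilon,g^*+\epsilon)$. $\square$
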